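# Hypothesis-Based Clustering in Polynomial Time with Applications to Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Hypothesis-based clustering serves a population of clients with $q$ models. Statistically, $O(\epsilon^{-2}\log q)$ examples per client suffice to come within $\epsilon$ of the best $q$ models. Published efficient algorithms need either many more examples or strong assumptions on the data. We attain this optimal sample size for bounded convex losses, with no assumption on separation, initialization, or the labels. The only distributional parameter is a bound $\kappa$ on covariate shift, which equals one for linear models with a shared feature distribution. In dimension $d$, the algorithm uses $\tilde O(d)\,q^{O(\log(2\kappa/\epsilon))}$ clients and time polynomial in this number. With slightly more examples per client, it is polynomial in all the parameters. We also give a bicriteria approximation scheme that outputs $O(q\log(2/\epsilon))$ models, and we show that the exponent $\log\kappa$ is optimal for statistical query algorithms.

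## 1 Introduction

Consider a phone application that learns which messages its owner finds urgent, using a linear classifier on top of a fixed text embedding. Owners receive similar messages but disagree about their urgency, so one global model serves them poorly. Each owner labels only a few dozen messages, far too few to train a local model. One would like to learn a collection of models from the whole population and spend each owner's labels only on choosing among them.

Mansour, Mohri, Ro, and Suresh (2020) formalized this idea as *hypothesis-based clustering*. They proved that the best $q$ models on the sample generalize once the average client holds order $\log q$ examples and there are enough clients. They also proposed an alternating algorithm, HypCluster, and noted that it need not reach the optimum. This left open whether the statistical benefit of clustering can be obtained efficiently.

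Later work gives partial answers. Alternating minimization converges if the clusters are separated and the initial models are already good. Convex relaxations need no such assumption, but their sample size per client is linear in $q$. Spectral and moment methods need fewer examples, but assume that labels follow a linear regression model. Appendix A reviews these works and the origins of our tools.

We answer the question for convex models with bounded covariate shift. For any fixed accuracy, a polynomial-time algorithm matches the per-client sample size of exhaustive search up to a constant factor. We also prove that statistical query algorithms cannot do so without a bound on the covariate shift.

## 2 Preliminaries

### 2.1 Notation

A client is a distribution $\mathcal D$ over examples $z$, and clients are drawn independently from a population $\Pi$. A fixed weighted set of clients is a special case, provided a client drawn twice supplies fresh examples.

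The hypothesis set $\mathcal H$ is a compact convex subset of the Euclidean unit ball of $\mathbb R^d$. The loss $\ell(h,z)\in[0,1]$ is convex in $h$, with a subgradient $g(h,z)$. We write $\mathcal L_{\mathcal D}(h)=\mathbb E_{z\sim\mathcal D}\,\ell(h,z)$. The optimal value of hypothesis-based clustering is

$$\mathrm{OPT}_q=\min_{h_1,\dots,h_q\in\mathcal H}\ \mathbb E_{\mathcal D\sim\Pi}\ \min_{i\in[q]}\mathcal L_{\mathcal D}(h_i).$$

A *personalization rule* is a randomized map from $n$ examples of a client to a model $\hat h\in\mathcal H$. The learner builds a rule from $p$ training clients, and the rule is evaluated on a fresh client.

Vectors and tensors carry the Euclidean norm. We count arithmetic operations over the reals. We assume that evaluating $\ell$ and $g$, optimizing a linear function over $\mathcal H$, and projecting onto $\mathcal H$ take polynomial time.

### 2.2 Covariate shift

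We assume that, for some $\kappa\ge1$, all $h,h',h''\in\mathcal H$, all $z$, and every client $\mathcal D$,

$$|\langle g(h,z),h'-h''\rangle|\le1,\qquad \mathbb E_{z\sim\mathcal D}\big[g(h,z)g(h,z)^\top\big]\preceq\kappa I.\tag{1}$$

To interpret (1), let $\ell(h,(x,y))=\phi(\langle h,x\rangle,y)$, where predictions lie in $[-1,1]$ and $\phi$ is convex and $\frac12$-Lipschitz in the prediction. Choose coordinates in which the second moment of $x$ over the whole population is $I$. These coordinates depend only on unlabeled data, and we take them as given.

Then $\|h\|^2=\mathbb E\langle h,x\rangle^2\le1$, and (1) holds whenever every client has $\mathbb E_{\mathcal D}[xx^\top]\preceq\kappa I$. In particular, $\kappa=1$ if the clients share a feature distribution. That distribution is arbitrary, and every client may label in its own arbitrary way.

### 2.3 Local and global models

Neither baseline is adequate, even when $\kappa=1$. A gradient can have squared norm of order $d$, and a local model needs $\Omega(d/\epsilon^2)$ examples in the worst case. A global model loses a constant against $\mathrm{OPT}_2$ when two equally large groups use opposite labels.

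## 3 Our contributions

We prove three results.

- **Optimal sample size in polynomial time.** The algorithm Sweeper learns a rule with loss at most $\mathrm{OPT}_q+\epsilon$ from $O(\epsilon^{-2}\log q)$ examples per client. The number of clients and the communication per client are nearly linear in $d$. The guarantee extends to all subpopulations at once, and to client-specific interpolations of the $q$ models.
- **A short list of models.** The algorithm ListCluster outputs $O(q\log(2/\epsilon))$ models whose clustering objective is at most $\mathrm{OPT}_q+\epsilon$.
- **Lower bounds.** The sample size per client is optimal. For fixed $\epsilon$, the dependence of Sweeper's exponent on $\kappa$ is optimal among statistical query algorithms.

## 4 Personalization rules

### 4.1 Generalization bounds

Sweeper does not search for clusters. It learns a rule against which every fixed model has a large advantage on only a tiny fraction of the clients.

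**Theorem 1 (Appendix B.5).** *Let $t\ge1$ and $n\ge4t$ be integers, and let $\Lambda=(\kappa n/t)^t$. Sweeper contacts*

$$p=d\,\Lambda^{O(1)}\log(2d/\delta)$$

*clients, once each, and runs in time $\mathrm{poly}(p)$. Each client uses at most $2n$ examples and exchanges $d\Lambda^{O(1)}$ numbers. The output is a rule that uses $n$ examples and runs in time $\mathrm{poly}(d,\Lambda)$. With probability at least $1-\delta$, for all $q$ and all $h_1,\dots,h_q\in\mathcal H$,*

$$\left(\mathbb E\Big(\mathcal L_{\mathcal D}(\hat h)-\min_{h\in\mathrm{conv}\{h_1,\dots,h_q\}}\mathcal L_{\mathcal D}(h)\Big)_+^{2t}\right)^{1/(2t)}\le34\,q^{1/(2t)}\sqrt{\frac tn}.$$

*The expectation is over the fresh client, its examples, and the randomness of the rule.*

Choosing $t$ gives the following bounds in terms of the target accuracy.

**Corollary 2 (Appendix B.6).** *Let $q\ge2$, $B\ge2$, and $\alpha,\epsilon\in(0,1]$. Set $t=\lceil\log(q/\alpha)/\log B\rceil$ and $n=\lceil34^2Bt/\epsilon^2\rceil$. With probability at least $1-\delta$, every set $C$ of clients with $\Pi(C)\ge\alpha$ and all $h_1,\dots,h_q\in\mathcal H$ satisfy*

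$$\mathbb E\Big[\mathcal L_{\mathcal D}(\hat h)-\min_i\mathcal L_{\mathcal D}(h_i)\ \Big|\ \mathcal D\in C\Big]\le\epsilon.$$

*In particular, loss $\mathrm{OPT}_q+\epsilon$ is attained with either of the following:*

*(a) $n=O(\epsilon^{-2}\log q)$ and $\Lambda=q^{O(\log(2\kappa/\epsilon))}$;*

*(b) $n=O\big((\kappa/\epsilon)^{\gamma}\epsilon^{-2}\log q\big)$ and $\Lambda=(\kappa/\epsilon)^{O(1)}q^{O(1/\gamma)}$, for any $\gamma\in(0,1]$.*

Part (a) has the same sample size per client as the bound of Mansour et al. for the exact empirical minimizer. Part (b) is polynomial in $d$, $q$, $\kappa$, and $1/\epsilon$ for every fixed $\gamma$.

The corollary also gives groups of clients a reason to participate. No group of mass at least $\alpha$ can gain more than $\epsilon$ on average by leaving and training its own $q$ models, even with unlimited data and computation.

### 4.2 Algorithm: Sweeper

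We describe the algorithm for an abstract problem that we will use twice. Set

$$r=2t,\qquad T=\big\lceil25r^2(4\kappa n/r)^r\big\rceil,\qquad\eta=T^{-1/2}.$$

Let $K$ be a subset of the unit ball of $\mathbb R^m$. A map $y(v,z)\in\mathbb R^m$ is a *response for $K$* if, for all $v\in\mathbb R^m$, $u\in K$, examples $z$, and clients $\mathcal D$,

$$\mathbb E_{z\sim\mathcal D}\langle v,y(v,z)\rangle\le\eta\|v\|,\qquad\mathbb E_{z\sim\mathcal D}\big[y(v,z)y(v,z)^\top\big]\preceq4\kappa I,\qquad|\langle y(v,z),u\rangle|\le1.\tag{2}$$

A response prevents drift in one chosen direction $v$. Our goal is to choose the directions so that a sum of $n$ responses has little drift along every $u\in K$. For Theorem 1, the client turns each $v$ into a model, and $\langle y,u\rangle$ controls the regret of that model against a comparator encoded by $u$.

The directions come from a tensor $A\in(\mathbb R^m)^{\otimes r}$. The *run driven by $A$* on examples $z_1,\dots,z_n$ is

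$$v_i=\sum_{i_1<\dots<i_{r-1}<i}A(y_{i_1},\dots,y_{i_{r-1}},\cdot),\qquad y_i=y(v_i,z_i).\tag{3}$$

Write $\bar y_i=\mathbb E_{z\sim\mathcal D}\,y(v_i,z)$ and $x_i=y_i/(2\sqrt\kappa)$.

Draw a client, make its run, and independently draw a uniform $r$-subset $i_1<\dots<i_r$ of $[n]$. Put $i_0=0$, and let

$$X_j=x_{i_{r-j+1}}\otimes\dots\otimes x_{i_r}$$

be the product of the last $j$ selected vectors. Let $X_j'$ be the same product in a *fork*: a second run that shares the first $i_{r-j}$ examples and continues with fresh examples from the same client. Define

$$\mu(A)=\mathbb E X_r,\qquad M_j=\mathbb E\big[X_jX_j'^\top\big],\qquad N_j=A_{(j)}^\top A_{(j)}.$$

Here $A_{(j)}$ is $A$ written as a matrix whose columns are indexed by its last $j$ slots.

> **Algorithm Sweeper**
>
> Set $A_0=0$. For $s=0,\dots,T-1$, with all runs driven by $A_s$:
>
> 1. Set $V_0=\mathbb R$. For $j=1,\dots,r$:
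>    - Let $W_j=\mathbb R^m\otimes V_{j-1}$. Using fresh clients, estimate the quadratic form $M_j+N_j$ on $W_j$ to within $\eta^2$ in operator norm.
>    - Let $V_j\subseteq W_j$ be spanned by the eigenvectors of the estimate with eigenvalue above $2\eta^2$. Abort if $\dim V_j>10T^2$.
> 2. Using fresh clients, find $\hat\mu\in V_r$ within distance $\eta$ of $\mathrm{Proj}_{V_r}\mu(A_s)$.
> 3. Set $A_{s+1}=\mathrm{Proj}_{V_r}A_s+\hat\mu$.
>
> A new client draws $s$ uniformly from $\{0,\dots,T-1\}$ and makes the run driven by $A_s$.

**Proposition 3 (Appendix B.4).** *For any response computable in polynomial time, Sweeper meets the resource bounds of Theorem 1, with $m$ in place of $d$. With probability at least $1-\delta$, the run of a new client satisfies, for all $u\in K$,*

$$\Big(\mathbb E\Big\langle\sum_{i=1}^n\bar y_i,\,u\Big\rangle^r\Big)^{1/r}\le12\sqrt{rn}.$$

Without the projections, Sweeper is a Perceptron on tensors with $m^r$ entries, which is too many when $r$ is of order $\log q$. The fork makes compression possible. Although $X_j$ can have a very large norm, $M_j$ involves only its conditional mean and has trace at most one. Hence $M_j$ has few large eigenvalues. Because the responses depend on the past, the sweep proceeds from the last slot of the tensor to the first.

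## 5 User clustering

The rule of Theorem 1 may give every client a different model. We now return to the format of HypCluster, in which the server deploys a short list of models.

### 5.1 Generalization bounds

**Theorem 4 (Appendix C).** *Let $q\ge2$ and $\epsilon\in(0,1]$. ListCluster uses $O(\epsilon^{-2}\log(q/\epsilon))$ examples from each of*

$$p=d\log(2d)\,(q/\epsilon)^{O(\kappa/\epsilon^2)}\log(2/\delta)$$

*clients and runs in time $\mathrm{poly}(p)$. It outputs a set $\mathcal S\subseteq\mathcal H$ of at most $\lceil q\log(12/\epsilon)\rceil$ models such that, with probability at least $1-\delta$,*

$$\mathbb E_{\mathcal D\sim\Pi}\min_{h\in\mathcal S}\mathcal L_{\mathcal D}(h)\le\mathrm{OPT}_q+\epsilon.$$

Thus, for fixed $\epsilon$ and $\kappa$, a constant factor more models suffices to approach the global optimum in polynomial time.

### 5.2 Algorithm: ListCluster

Fix $w\in\mathcal H$. By (1), the mean gradient $\bar g=\mathbb E_{z\sim\mathcal D}\,g(w,z)$ of every client lies in

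$$G=\{a:\ \|a\|\le\sqrt\kappa,\ \ |\langle a,h-h'\rangle|\le1\text{ for all }h,h'\in\mathcal H\}.$$

Let $a(v)\in G$ maximize $\langle v,\cdot\rangle$ over $G$ up to $\eta\|v\|$. We train Sweeper with the response $y(v,z)=g(w,z)-a(v)$. A client then reports the *denoised gradient* $\hat g=\frac1n\sum_i a(v_i)\in G$, whose norm does not grow with $d$.

> **Algorithm ListCluster**
>
> Set $\beta=\epsilon/12$, $\alpha=\beta/q$, $t=\lceil\log(1/\alpha)\rceil$, $n=\lceil57^2t/\beta^2\rceil$, and $S=\lceil4\kappa/\beta^2\rceil$.
>
> 1. Run $J=\lceil2\alpha^{-S}\log(2q/\delta)\rceil$ independent trials. Each starts at any $w_1\in\mathcal H$ and, for $s=1,\dots,S$:
>    - trains Sweeper at $w_s$, with failure probability $\beta/2$;
>    - obtains $\hat g_s$ from one fresh client (or sets $\hat g_s=0$ if training aborted);
>    - sets $w_{s+1}=\mathrm{Proj}_{\mathcal H}\big(w_s-2\hat g_s/\sqrt{\kappa S}\big)$.
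>
>    The trial adds $\frac1S\sum_{s\le S} w_s$ to a list of candidates.
> 2. Evaluate the candidates on fresh clients. Greedily select $\lceil q\log(1/\beta)\rceil$ of them to minimize the empirical clustering objective.

## 6 Lower bounds

A *statistical query* is a function from clients to $[-1,1]$. It is answered by its mean under $\Pi$, up to an additive tolerance. A query may depend on the client's entire distribution. This model covers servers that see approximate population averages of client updates. Sweeper also needs only such averages, after truncation.

**Theorem 5 (Appendix D).** *Let $q\ge2$ and $\epsilon\le1/64$.*

*(a) If $n\le\lfloor\log_2q\rfloor/(64\epsilon)^2$, there is a problem with $\kappa=1$ on which every rule has expected loss above $\mathrm{OPT}_q+\epsilon$.*

*(b) Let $B\ge2$ and $\kappa\ge10^5$ be integers. Suppose that $k=\lfloor\log(q/2)/\log(eB)\rfloor\ge1$ and $n\le Bk/(64\epsilon)^2$. Consider a statistical query algorithm whose rule has expected loss at most $\mathrm{OPT}_q+\epsilon$ on every problem satisfying (1) in dimension $d=Bk\kappa$. It needs either tolerance below $\kappa^{-k/4}$ or more than $e^{\sqrt\kappa}/2-1$ queries.*

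Fix $\epsilon$, and let $n=O(\log q)$ and $\kappa\ge\log^3q$. Part (b) then gives complexity $q^{\Omega(\log\kappa)}$, which matches the exponent in Corollary 2(a) up to a constant factor. Taking $\kappa=q$ shows that, without a bound on covariate shift, no statistical query algorithm attains the optimal sample size with complexity polynomial in $d$ and $q$.

## 7 Conclusion

For convex models with bounded covariate shift, the logarithmic per-client sample size of hypothesis-based clustering is attainable in polynomial time. The polynomials are large, and we do not propose the algorithms for deployment as they stand. It remains open whether the factor $\log(1/\epsilon)$ can be removed from the exponent in Corollary 2(a), and whether the exponent in Theorem 4 can be reduced to match it.

## A Related works

### A.1 Efficient algorithms for clustered clients

Ghosh et al. (2020) analyze alternating minimization under strong convexity, separation, and a good initialization. Trace-norm regularization (Pontil and Maurer, 2013) and the online kernel algorithm of Herbster et al. (2020) need no generative model. Their bounds charge each client an amount linear in $q$.

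Deng and Qiao (2024) show that exact empirical risk minimization is NP-hard for $q\ge3$. For a shared feature distribution, they give an oracle-efficient constant-factor approximation. It applies to general classes, but draws order $d$ examples from some clients.

For well-specified linear regression, Kong et al. (2020) and Jain et al. (2023) need some clients with about $\sqrt q$ examples. For a cluster of mass $1/q$, Diakonikolas et al. (2025) reach $q^\gamma$ examples per client in time $(dq)^{O(1/\gamma)}$, assuming certifiably bounded moments. Polylogarithmic sample size takes quasi-polynomial time in their work. They tolerate adversarial clients, whereas we require (1) of all clients.

Polynomial-time algorithms are known for Gaussian mixtures of regressions (Diakonikolas and Kane, 2024; arXiv:2612.50967). These regression results estimate the parameters or the density of a generative model. We bound excess risk for bounded losses and assume no such model.

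### A.2 Origins of the techniques

The outer loop of Sweeper is Blackwell's (1956) approachability argument. The response in Appendix B.5 combines the lifting of Abernethy et al. (2011) with the constraint correction of Cutkosky and Orabona (2018).

Nested subspaces are the tensor-train format of Oseledets (2011). Liu and Li (2022) and Diakonikolas and Kane (2024) use nested projections for low-rank moment tensors. Bakshi et al. (2025) use a related truncation in agnostic quantum tomography. Our tensors need not have low rank, and their factors are chosen adaptively. The fork and the backward sweep address these two difficulties.

Lemma 8 uses the barrier method of Batson et al. (2012). Guessing a small sample from a cluster is familiar from $k$-means (Kumar et al., 2004). Our lower bound adapts the planted distributions and the hypercontractive argument of Feldman et al. (2015).

## B Supplementary material for personalization rules

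### B.1 Products of responses

**Lemma 6.** *For every tensor $A$, with $\mu=\mu(A)$:*

1. *$\|\mu\|\le1$, $M_j\succeq0$, and $\operatorname{tr}M_j\le1$.*
2. *$\langle A,\mu\rangle\le\eta\|A\|$.*
3. *For all $u\in K$ and $f\in(\mathbb R^m)^{\otimes j}$,*
$$\langle A+\mu,\ u^{\otimes(r-j)}\otimes f\rangle^2\le2f^\top(M_j+N_j)f.$$

*Proof.* Fix indices $0\le l_0<l_1<\dots<l_j\le n$, and write $X=x_{l_1}\otimes\dots\otimes x_{l_j}=Y\otimes x_{l_j}$. Given the client and its first $l_j-1$ examples, (2) bounds the second moment of $X$ by $YY^\top\otimes I$. By induction on $j$,

$$\mathbb E\big[XX^\top\mid\mathcal D,z_1,\dots,z_{l_0}\big]\preceq I.\tag{4}$$

Let $\mathcal G_j$ be generated by the client, the random subset, and the first $i_{r-j}$ examples. By (4), $\bar X_j=\mathbb E[X_j\mid\mathcal G_j]$ has norm at most one. Given $\mathcal G_j$, the tensors $X_j$ and $X_j'$ are independent and identically distributed. Hence $M_j=\mathbb E[\bar X_j\bar X_j^\top]$ and $\mu=\mathbb E\bar X_r$. This proves part 1.

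By (4), $\mathbb E\|A(x_{l_1},\dots,x_{l_{r-1}},\cdot)\|^2\le\|A\|^2$. Therefore (3), (2), and the triangle inequality give

$$\binom nr(4\kappa)^{r/2}\langle A,\mu\rangle=\sum_i\mathbb E\langle v_i,y_i\rangle\le\eta\sum_i\mathbb E\|v_i\|\le\eta\binom nr(4\kappa)^{(r-1)/2}\|A\|.$$

This proves part 2.

The product $Z=\prod_{l\le r-j}\langle u,x_{i_l}\rangle$ is $\mathcal G_j$-measurable, and $|Z|\le1$. Thus

$$\langle\mu,u^{\otimes(r-j)}\otimes f\rangle^2=\big(\mathbb E[Z\langle f,\bar X_j\rangle]\big)^2\le f^\top M_jf.$$

Also, $\langle A,u^{\otimes(r-j)}\otimes f\rangle^2\le\|A_{(j)}f\|^2=f^\top N_jf$. Part 3 follows. ∎

### B.2 Estimation from forks

**Lemma 7.** *Let $Y,Y'\in\mathbb R^\nu$ be independent and identically distributed given $\mathcal G$, with $\mathbb E[YY^\top\mid\mathcal G]\preceq I$. For $\zeta\le1$, one can estimate $\mathbb E[YY'^\top]$ to within $\zeta$ in operator norm, with probability $1-\delta$, from $O(\nu\zeta^{-3}\log(2\nu/\delta))$ independent pairs.*

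*Proof.* Let $b=16\nu/\zeta^2$ and $\tilde Y=Y\mathbf 1\{\|Y\|^2\le b\}$, and define $\tilde Y'$ likewise. Given $\mathcal G$, truncation occurs with probability at most $\zeta^2/16$. By Cauchy–Schwarz in each direction, it moves the conditional mean by at most $\zeta/4$. Both conditional means have norm at most one, so truncation moves the target matrix by at most $\zeta/2$.

Let $F=\tilde Y\tilde Y'^\top$ and $Z=(F+F^\top)/2$. Then $\|Z\|_{\rm op}\le b$ and

$$\mathbb EZ^2\preceq\tfrac12\mathbb E[FF^\top+F^\top F]\preceq\nu I.$$

By the matrix Bernstein inequality (Tropp, 2012), the average of $N$ copies of $Z$ deviates from its mean by more than $x$ with probability at most

$$2\nu\exp\big(-Nx^2/(2\nu+4bx/3)\big).$$

Take $x=\zeta/2$. ∎

### B.3 An inequality for symmetric polynomials

Let $e_r$ denote the elementary symmetric polynomial of degree $r$.

**Lemma 8.** *Let $r$ be even, $n\ge2r$, $a\in[-1,1]^n$, $S=\sum_ia_i$, and $R=3\sqrt{rn}$. Then*

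$$(|S|-R)_+^r\le r!\,e_r(a)+(2R)^r.$$

*Proof.* Put $\omega=\sqrt{2n/r}\ge2$. Let $Q$ be monic of degree $r$, with real roots $\lambda_l$. On $(\lambda_{\max},\infty)$, the function

$$\psi(x)=\frac{Q(x)}{Q'(x)}=\Big(\sum_l\frac1{x-\lambda_l}\Big)^{-1}$$

increases from $0$ to $\infty$. It is concave, being a multiple of a harmonic mean. Let $b(Q)$ be the point where $\psi=\omega$. Note that $b(Q)\ge\lambda_{\max}+\omega$.

For $|c|\le1$, let $P=Q-cQ'$. This polynomial is monic and real-rooted; for $c\ne0$, apply Rolle's theorem to $e^{-x/c}Q(x)$. We claim that

$$b(P)\le b(Q)+\sigma,\qquad\text{where }\sigma=\frac{c\omega}{\omega-c}\le c+\frac2\omega.\tag{5}$$

Let $x=b(Q)+\sigma$. Since $\sigma>-1$, we have $x>\lambda_{\max}$. Moreover, $\psi>c$ on $[x,\infty)$. This is immediate for $c\le0$, and for $c>0$ we have $\psi(x)\ge\omega>c$. Hence $P=Q\cdot(1-c/\psi)$ has no root in $[x,\infty)$.

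Evaluate $\psi$ and $\psi'$ at $x$. Concavity gives $\psi-\omega\ge\sigma\psi'$, so

$$(\psi-\omega)(\psi-c)\ge(\psi-\omega)(\omega-c)\ge c\omega\psi'.$$

This rearranges to

$$\frac{P'(x)}{P(x)}=\frac{\psi-c+c\psi'}{\psi(\psi-c)}\le\frac1\omega,$$

which proves (5).

Start from $b(x^r)=r\omega$ and apply (5) with $c=a_1,\dots,a_n$. The polynomial $Q_a=\prod_i\big(1-a_i\frac d{dx}\big)x^r$ is real-rooted, and its roots are at most $r\omega+S+2n/\omega\le S+R$. Replacing $a$ by $-a$ reflects the roots, so they all lie in $[S-R,S+R]$. Since $r$ is even, their product is $Q_a(0)=r!\,e_r(a)$.

If $|S|\ge R$, this product is at least $(|S|-R)^r$. Otherwise, it is at least $-(2R)^r$. ∎

### B.4 Proof of Proposition 3

Suppose first that all estimates have their stated accuracy.

*Size of the iterates.* By Lemma 6,

$$\|A_{s+1}\|\le\|A_s+\mu(A_s)\|+\eta\le\sqrt{(\|A_s\|+\eta)^2+1}+\eta.$$

Induction gives $\|A_s\|\le\sqrt s+2s\eta\le3\sqrt T$.

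On unit vectors of $V_j$, the quadratic form $M_j+N_j$ is at least $\eta^2$. This form is positive semidefinite, with trace at most $1+\|A_s\|^2\le10T$. Thus $\dim V_j\le10T^2$, and the algorithm does not abort.

*Error of a sweep.* Fix $u\in K$ and put $U=u^{\otimes r}$. Let $\mathsf P_j=I^{\otimes(r-j)}\otimes\mathrm{Proj}_{V_j}$. Then $\mathsf P_0$ is the identity, and $\mathsf P_{j-1}=I^{\otimes(r-j)}\otimes\mathrm{Proj}_{W_j}$. Hence

$$(\mathsf P_{j-1}-\mathsf P_j)U=u^{\otimes(r-j)}\otimes f_j,$$

where $f_j\in W_j$ is orthogonal to $V_j$ and $\|f_j\|\le1$. The choice of $V_j$ gives $f_j^\top(M_j+N_j)f_j\le3\eta^2$. Applying part 3 of Lemma 6 and summing over $j$,

$$|\langle A_s+\mu(A_s),\,U-\mathsf P_rU\rangle|\le\sqrt6\,r\eta.$$

Consequently,

$$\langle A_{s+1},U\rangle\ge\langle A_s,U\rangle+\langle\mu(A_s),U\rangle-(\sqrt6\,r+1)\eta.$$

Sum over $s$ and use $\langle A_T,U\rangle\le3\sqrt T$ to obtain

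$$\frac1T\sum_{s<T}\langle\mu(A_s),U\rangle\le(\sqrt6\,r+4)\eta\le5r\eta.\tag{6}$$

*Moments.* In the run of a new client, let $a_i=\langle y_i,u\rangle$. By (6) and the choice of $T$,

$$\mathbb E[r!\,e_r(a)]\le r!\binom nr(4\kappa)^t\cdot5r\eta\le n^r(4\kappa)^t\cdot5r\eta\le(rn)^t.$$

Lemma 8 and Minkowski's inequality give

$$\Big(\mathbb E\Big(\sum_ia_i\Big)^r\Big)^{1/r}\le R+\sqrt{rn}+2R=10\sqrt{rn}.$$

The Azuma–Hoeffding inequality bounds the two-sided tail of $\sum_i\langle y_i-\bar y_i,u\rangle$ at $x$ by $2e^{-x^2/(2n)}$. Its $r$-th moment is therefore at most $2(2n)^tt!\le(2\sqrt{rn})^r$. Adding the two bounds gives $12\sqrt{rn}$. The event that all estimates are accurate does not depend on $u$.

*Number of clients.* Allow each of the $T(r+1)$ estimates failure probability $\delta/(T(r+1))$. The server computes $N_j$ itself.

To estimate $M_j$, a client makes a run and a fork, using at most $2n$ examples. It sends the projections of $X_j$ and $X_j'$ onto $W_j$. By (4), Lemma 7 applies with $\nu\le10mT^2$ and $\zeta=1/T$.

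Each coordinate of $\mathrm{Proj}_{V_r}X_r$ in an orthonormal basis has second moment at most one. Coordinatewise median-of-means therefore gives $\hat\mu$ from $O(T^3\log(T/\delta))$ clients.

The total is $O(rmT^6\log(mT/\delta))$ clients. Since $\kappa n/t\ge4$, we have $T=\Lambda^{O(1)}$.

*Computation and communication.* Store an orthonormal basis of each $V_j$ in the product basis of $\mathbb R^m\otimes V_{j-1}$. Store $A_s$ in the basis of the space $V_r$ that produced it. This takes $O(rmT^4)$ numbers. The algorithm needs three operations.

- **Runs.** Contracting the first slot with a vector maps $V_j$ into $V_{j-1}$. A client maintains $c_l=\sum A_s(y_{i_1},\dots,y_{i_l},\cdot)\in V_{r-l}$, summed over increasing tuples of past indices, with $c_0=A_s$. On seeing $y_i$, it adds to each $c_l$ the contraction of the previous $c_{l-1}$ with $y_i$. The next direction in (3) is $c_{r-1}$.
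- **Projections of products.** These follow from the recursion $\mathrm{Proj}_{W_j}(x\otimes X)=x\otimes\mathrm{Proj}_{V_{j-1}}X$ and the inclusion $V_j\subseteq W_j$.
- **Operations on $A_s$.** The matrix $N_j$ is supported on the previous round's $V_j$. We have $N_r=A_sA_s^\top$, and $N_{j-1}$ is the partial trace of $N_j$ over its first slot. Inner products between old and new basis vectors at level $j$ follow from those at level $j-1$. They give the form $N_j$ on $W_j$ and the vector $\mathrm{Proj}_{V_r}A_s$.

Each operation takes time polynomial in $m$, $n$, and $T$. ∎

### B.5 Proof of Theorem 1

Let $m=d+1$, $u_h=(1,h)/\sqrt2$, and $K=\{u_h:h\in\mathcal H\}$. For $w\in\mathcal H$ and $g=g(w,z)$, define

$$\rho(w,z)=\sqrt2\,\big(\langle g,w\rangle,\,-g\big).$$

Then $\langle\rho(w,z),u_h\rangle=\langle g,w-h\rangle$. The linear map $g\mapsto\rho$ has norm at most $2$, so $\mathbb E_z[\rho\rho^\top]\preceq4\kappa I$. It follows that $\bar\rho=\mathbb E_z\,\rho(w,z)$ is orthogonal to $u_w$ and belongs to the symmetric convex set

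$$\Gamma=\{a:\ \|a\|\le2\sqrt\kappa,\ \ |\langle a,u\rangle|\le1\text{ for all }u\in K\}.$$

Let $\Gamma_+=\{a\in\Gamma:\langle a,u\rangle\ge0\text{ for all }u\in K\}$. Since $\Gamma$ is compact, the minimax theorem gives, for every $v$,

$$\min_{c\in\mathrm{cone}(K)}\ \max_{a\in\Gamma}\ \langle a,c-v\rangle=\max_{a\in\Gamma_+}\ \langle a,-v\rangle.\tag{7}$$

Choose $c=\lambda u_w$ and $a\in\Gamma_+$ that solve the two sides to within $\eta\|v\|$. If $c=0$, take any $w$.

Both sides are convex programs. The set $\Gamma$ contains the unit ball, $\Gamma_+$ contains a ball of constant radius, and linear optimization over $\mathcal H$ gives separation oracles for both. The ellipsoid method therefore finds $c$ and $a$ in polynomial time.

Define $y(v,z)=(\rho(w,z)+a)/2$, and let $\xi$ be the value of (7). Then

$$\langle v,\bar\rho\rangle=\langle v-c,\bar\rho\rangle\le\xi+\eta\|v\|,\qquad\langle v,a\rangle\le-\xi+\eta\|v\|.$$

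This is the first condition of (2). The second follows from $yy^\top\preceq(\rho\rho^\top+aa^\top)/2$. The third follows from (1) and $a\in\Gamma$. Thus $y$ is a response for $K$.

Let $w_1,\dots,w_n$ be the models chosen during a run. The rule outputs $\hat h=\frac1n\sum_iw_i$. By convexity and $a\in\Gamma_+$, every $h\in\mathcal H$ satisfies

$$\mathcal L_{\mathcal D}(\hat h)-\mathcal L_{\mathcal D}(h)\le\frac1n\sum_i\langle\mathbb E_z\,g(w_i,z),\,w_i-h\rangle\le\frac2n\sum_i\langle\bar y_i,u_h\rangle=:E(h).$$

The function $E$ is affine, so its maximum over $\mathrm{conv}\{h_1,\dots,h_q\}$ is attained at some $h_i$. By Proposition 3,

$$\mathbb E\max_iE(h_i)^r\le q\big(24\sqrt{r/n}\big)^r.$$

The theorem follows because $r=2t$ and $24\sqrt2\le34$. ∎

### B.6 Proof of Corollary 2

By Hölder's inequality and Theorem 1, the conditional excess loss is at most

$$34(q/\alpha)^{1/(2t)}\sqrt{t/n}\le34\sqrt{Bt/n}\le\epsilon.$$

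Moreover, $\Lambda=(\kappa B/\epsilon)^{O(t)}$. Set $\alpha=1$. Part (a) is the case $B=2$. For part (b), take $B=2(\kappa/\epsilon)^\gamma$. Then use $t\le1+\log q/\log B$ and $\log(\kappa B/\epsilon)\le(1+1/\gamma)\log B$. ∎

## C Supplementary material for user clustering

### C.1 Denoised gradients

Fix $w$ and let $K=(\mathcal H-\mathcal H)/2$. The map $y(v,z)=g(w,z)-a(v)$ is a response for $K$. The first condition of (2) holds because $\bar g\in G$. The other two follow from (1) and $a(v)\in G$.

In a run, $\sum_i\bar y_i=n(\bar g-\hat g)$. Suppose that training succeeds. For every $h\in\mathcal H$ and every $C$ with $\Pi(C)\ge\alpha$, Proposition 3 and Hölder's inequality give

$$\mathbb E\big[|\langle\bar g-\hat g,\,w-h\rangle|\ \big|\ \mathcal D\in C\big]\le34\,\alpha^{-1/(2t)}\sqrt{t/n}\le57\sqrt{t/n}\le\beta.\tag{8}$$

If training fails, the left side is still at most $2$, since $\bar g,\hat g\in G$.

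### C.2 Proof of Theorem 4

*The candidates.* Let $h_1^*,\dots,h_q^*$ attain $\mathrm{OPT}_q$. Partition the clients into $C_1,\dots,C_q$ by their best model. Fix $i$ with $\Pi(C_i)\ge\alpha$, and let $\mathcal L_i$ be the average loss over $C_i$. By optimality, $h_i^*$ minimizes $\mathcal L_i$.

With probability at least $\alpha^S$, all $S$ reporting clients of a trial belong to $C_i$. Condition on this event. These clients are then independent draws from $\Pi(\cdot\mid C_i)$, and the clients used for training are unaffected.

Since $\|\hat g_s\|\le\sqrt\kappa$ and $\mathcal H$ has diameter at most $2$, the standard bound for projected gradient descent gives

$$\frac1S\sum_s\langle\hat g_s,w_s-h_i^*\rangle\le2\sqrt{\kappa/S}\le\beta.$$

By (8) and the failure probability $\beta/2$, replacing each $\hat g_s$ by the reporting client's mean gradient adds at most $2\beta$ in expectation. By convexity, the output of the trial has expected excess loss at most $3\beta$ for $\mathcal L_i$. By Markov's inequality, this excess is at most $6\beta$ with conditional probability at least $1/2$.

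Each trial thus succeeds for $C_i$ with probability at least $\alpha^S/2$. With probability at least $1-\delta/2$, some trial succeeds for every cluster of mass at least $\alpha$. The other clusters have total mass at most $\beta$.

Write $F(\mathcal S)=\mathbb E_{\mathcal D}\min_{h\in\mathcal S}\mathcal L_{\mathcal D}(h)$. We have shown that some set $\mathcal S^*$ of at most $q$ candidates satisfies $F(\mathcal S^*)\le\mathrm{OPT}_q+7\beta$.

*The selection.* Put $q'=\lceil q\log(1/\beta)\rceil$. Draw $O(q'\beta^{-2}\log(2J/\delta))$ clients with $n$ examples each. Let $\hat F(\mathcal S)$ be the average over these clients of the least empirical loss in $\mathcal S$, with $\hat F(\emptyset)=1$.

For $1\le|\mathcal S|\le q'$, the maximal inequality for bounded averages gives

$$|\mathbb E\hat F(\mathcal S)-F(\mathcal S)|\le\sqrt{\log(2q')/(2n)}\le\beta.$$

Hoeffding's inequality and a union bound over at most $J^{q'}$ sets then give $|\hat F-F|\le2\beta$ on all such sets, with probability at least $1-\delta/2$.

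The function $1-\hat F$ is monotone and submodular. After $q'$ greedy steps, its value is at least $(1-e^{-q'/q})(1-\hat F(\mathcal S^*))$ (Nemhauser et al., 1978). Hence $\hat F(\mathcal S)\le\hat F(\mathcal S^*)+\beta$, and

$$F(\mathcal S)\le\mathrm{OPT}_q+12\beta=\mathrm{OPT}_q+\epsilon.$$

Finally, each of the $JS$ calls to Sweeper uses $d\log(2d)(\kappa/\beta)^{O(t)}$ clients. This gives the stated resource bounds. ∎

## D Supplementary material for lower bounds

### D.1 The construction

Let $N$ and $\kappa$ be positive integers, and let the input space be $[N]\times[\kappa]$, of size $d=N\kappa$. Let $\mathcal H$ consist of the vectors $h=f/\sqrt d$ with $f\in[-1,1]^d$. For labels $y\in\{\pm1\}$, the loss is $(1-yf(x))/2$.

Put $\theta=16\epsilon\le1/4$. A client is indexed by $(x,\sigma)\in[\kappa]^N\times\{\pm1\}^N$. It draws $j$ uniformly from $[N]$ and emits the input $(j,x_j)$ with a label of mean $\theta\sigma_j$. The first condition of (1) is immediate. The second moment of the gradient is at most $\frac d{4N}I\preceq\kappa I$, so (1) holds.

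For a rule with output $\hat f/\sqrt d$, define its *agreement*

$$\varphi(x,\sigma)=\mathbb E\,\frac1N\sum_j\frac{1+\sigma_j\hat f(j,x_j)}2\in[0,1].$$

The expected loss of the rule exceeds the client's optimal loss by $\theta(1-\varphi)$.

Let $\Pi_0$ be uniform over $(x,\sigma)$. We claim that, if $n\le N/(64\epsilon)^2$, every rule satisfies

$$\mathbb E_{\Pi_0}\varphi\le2/3.\tag{9}$$

Fix $x$ and all signs except $\sigma_j$. The two resulting laws of the sample have relative entropy

$$\frac nN\,\theta\log\frac{1+\theta}{1-\theta}\le\frac{3n\theta^2}N\le\frac3{16}.$$

By Pinsker's inequality, their total variation distance is below $1/3$. No rule therefore guesses $\sigma_j$ with probability above $2/3$, which proves (9).

### D.2 Proof of Theorem 5

*Part (a).* Take $\kappa=1$ and $N=\lfloor\log_2q\rfloor$. Then $\Pi_0$ has at most $q$ distinct clients, so $\mathrm{OPT}_q$ is the average optimal loss. By (9), the excess loss is at least $\theta/3>\epsilon$.

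*Part (b).* Take $N=Bk$. Choose $c_1,\dots,c_N\in\mathbb F_2^{\lfloor\log_2q\rfloor}$ so that any $k$ of them are linearly independent. A greedy choice works, since each step excludes at most

$$\sum_{i<k}\binom Ni\le(eB)^k\le q/2<2^{\lfloor\log_2q\rfloor}$$

vectors. For uniform $\xi$, set $b_j=(-1)^{\langle\xi,c_j\rangle}$. The vector $b$ takes at most $q$ values, and $\mathbb E\prod_{j\in J}b_j=0$ whenever $1\le|J|\le k$.

For $s\in\{\pm1\}^{[N]\times[\kappa]}$, let $\Pi_s$ draw $x$ uniformly, draw $b$ independently, and set $\sigma_j=b_js(j,x_j)$. The model $f_b(j,i)=b_js(j,i)$ is optimal for this client. Hence $\mathrm{OPT}_q$ under $\Pi_s$ is again the average optimal loss.

Expand a query as $\phi(x,\sigma)=\sum_J\phi_J(x)\prod_{j\in J}\sigma_j$. Then

$$\Delta(s):=\mathbb E_{\Pi_s}\phi-\mathbb E_{\Pi_0}\phi=\sum_{|J|>k}\Big(\mathbb E\prod_{j\in J}b_j\Big)\,\mathbb E_x\Big[\phi_J(x)\prod_{j\in J}s(j,x_j)\Big].$$

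Distinct pairs $(J,x_J)$ give distinct monomials in $s$. The coefficient of such a monomial has magnitude at most $\kappa^{-|J|}\,|\mathbb E[\phi_J\mid x_J]|$. For fixed $J$, the squared coefficients therefore sum to at most $\kappa^{-|J|}\mathbb E\phi_J^2$.

For uniform $s$ and $\lambda\ge2$, Bonami's inequality states that $\|\Delta\|_\lambda^2\le\sum_W(\lambda-1)^{|W|}\hat\Delta(W)^2$, where $\hat\Delta(W)$ are the Fourier coefficients (O'Donnell, 2014). Take $\lambda=\sqrt\kappa$. Since $\sum_J\mathbb E\phi_J^2\le1$, we get $\|\Delta\|_\lambda\le\kappa^{-(k+1)/4}$. By Markov's inequality,

$$\Pr_s\big[|\Delta(s)|>\kappa^{-k/4}\big]\le\kappa^{-\lambda/4}\le e^{-\sqrt\kappa}.\tag{10}$$

Suppose that an algorithm makes at most $e^{\sqrt\kappa}/2-1$ queries, with tolerance at least $\kappa^{-k/4}$. Let the oracle return $\mathbb E_{\Pi_0}\phi$ whenever that answer is valid.

Fix the algorithm's random bits. The answers for $\Pi_0$ determine a sequence of queries and a rule, all independent of $s$. Apply (10) to these queries and to the agreement $\varphi$ of this rule. For at least half of all $s$, the algorithm outputs this same rule under $\Pi_s$, and by (9),

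$$\mathbb E_{\Pi_s}\varphi\le2/3+\kappa^{-k/4}\le3/4.$$

The excess loss is at least $\theta/4$ for these $s$ and is nonnegative for the others. Averaging over $s$ and the random bits shows that some $\Pi_s$ has expected excess loss at least $\theta/8=2\epsilon$. ∎
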